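# Distributed Online Stochastic Convex-Concave Optimization: Minimax Dynamic Regret When Errors Cannot Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed online convex-concave optimization with one stochastic gradient per agent and round. Zhang, Zhang, Yuan, Xu and Lau bounded the dynamic saddle point regret by $\mathcal O(\sqrt{T(1+V)})$, where $T$ is the horizon and $V$ is a known bound on the path-variation of the saddle points. That regret is the absolute value of a sum, so errors of opposite signs cancel. We determine how much of the guarantee survives when the absolute value is taken in every round.

For a fixed dimension and network, Lipschitz losses chosen in advance, and $V\le T$, the minimax regret is
$$\Theta\big(T^{3/4}(1+V)^{1/4}+\sqrt{\rho}\,T\big).$$
Here the two stochastic partial gradients and their product have bounded second moments, and $\rho$ bounds their cross-covariance. Independent oracles thus give the exponent $3/4$, while correlated oracles can force linear regret even if the saddle point never moves. With independent oracles, the squared errors can be summed at the original rate $\sqrt{T(1+V)}$, which is optimal.

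The lower bound uses scalar bilinear games and holds for any number of consensus steps. The upper bound covers nonsmooth losses and Euclidean-nonexpansive predictive mappings. Its algorithm uses common randomness and relayed gradients, and is not claimed to be computationally efficient.

**Index Terms.** Distributed optimization, online convex-concave optimization, dynamic regret, stochastic gradient, minimax lower bound.

## I. Introduction

In online convex optimization (OCO), a decision maker commits to a point before each loss is revealed [2]. When it is compared with the minimizer of each loss, every round contributes a nonnegative error. A small dynamic regret therefore means that most decisions are good.

Online convex-concave optimization (OCCO) lacks this property. Consider $n$ agents who cooperate on the problem
$$
\min_{x_t\in X}\max_{y_t\in Y}\ \sum_{t=1}^T f_t(x_t,y_t),\qquad f_t=\sum_{i=1}^n f_{i,t}, \tag{1}
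$$
where $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ are compact and convex, and only agent $i$ has access to the convex-concave function $f_{i,t}$. Let $z_{j,t}=(x_{j,t},y_{j,t})$ be the decision of agent $j$, and let $z_t^*=(x_t^*,y_t^*)$ be a saddle point of $f_t$. The work [1] measures performance by
$$
\textbf{ESP-Regret}^j_d(T)=\Big|\,\mathbb E\sum_{t=1}^T\big(f_t(z_{j,t})-f_t(z_t^*)\big)\Big|. \tag{2}
$$
Given predictive mappings $B_t$ and $C_t$, in the spirit of [4], the difficulty of an instance is measured by the path-variation
$$
V_T=\max\Big\{\sum_{t<T}\|x_{t+1}^*-B_tx_t^*\|,\ \sum_{t<T}\|y_{t+1}^*-C_ty_t^*\|\Big\}. \tag{3}
$$
With step sizes tuned to $V_T$, distributed mirror descent makes (2) of order $\sqrt{T(1+V_T)}$ [1, Remark 1].

The quantity (2) can vanish although every payoff is far from the value of its game. We therefore study
$$
\textbf{Reg}_p^j(T)=\mathbb E\sum_{t=1}^T\big|f_t(z_{j,t})-f_t(z_t^*)\big|^p,\qquad p\in[1,2]. \tag{4}
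$$
We call $\textbf{Reg}^j_1$ the *absolute regret* and $\textbf{Reg}^j_2$ the *squared regret*. Our objective is to find the best possible bound on (4) when, as in [1], only the saddle points are required to move slowly.

**Table I. Related guarantees, with dimension and network factors omitted.**

| Reference | Loss | Feedback | Metric | Bound |
|---|---|---|---|---|
| Yang et al. [5] | Convex | Stochastic gradient | Dynamic regret | $\mathcal O(\sqrt{T(1+V_T)})$ |
| Anagnostides et al. [8] | Bilinear, matrices $A_t$ | Exact gradient | Squared equilibrium gaps | $\mathcal O(1+V_T+\sum_t\Vert A_{t+1}-A_t\Vert^2)$ |
| Zhang et al. [1] | Convex-concave | Stochastic gradient | Signed regret (2) | $\mathcal O(\sqrt{T(1+V_T)})$ |
| This paper | Convex-concave | Stochastic gradient | Absolute regret | $\Theta(T^{3/4}(1+V_T)^{1/4}+\sqrt\rho\,T)$ |
| This paper | Convex-concave | Stochastic gradient | Squared regret | $\Theta(\sqrt{T(1+V_T)}+\rho T)$ |

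### A. Literature Review

Two lines of work are relevant: performance metrics for time-varying games, and the tools used in our proofs.

The signed regret was studied for matrix games by Zhang, Zhao, Luo and Zhou [6], and over networks in [3] and [1]. Meng and Liu [7] pointed out that cancellation makes it unreliable. They worked instead with the cumulative duality gap, which dominates the absolute regret. The duality-gap bounds in [6]–[8] depend on the variation of the payoffs or of the best responses. Both can be linear in $T$ when $V_T=0$.

Other guarantees without cancellation use additional structure. Roy et al. [9] assume strong convexity-concavity, and Vyas and Bullins [10] bound the duality gap under a two-sided Polyak–Łojasiewicz condition. Feng et al. [11] show that extragradient, which uses two gradients per round, converges in unconstrained periodic bilinear games. To our knowledge, no published result determines (4) for general convex-concave losses with one stochastic gradient per round.

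Our lower bound divides time into blocks, as in [12], [5]. Its fourth root has the same origin as the slow estimation rate for mixture models [13].

Our algorithm contains a perturbed leader for nonconvex Lipschitz functions [14]–[16]. Its state is a work function, perturbed over the unit ball as in Sellke's functional Steiner point [17]. Delays are handled by interleaving [18]. Designing the exploration and the estimator together, around a learner's current distribution, is an idea from bandit problems and partial monitoring [19], [20].

### B. Contributions

The results hold under Assumptions 1–3 below.

1) We prove that every algorithm has absolute regret $\Omega\big(n(T^{3/4}(1+V)^{1/4}+\sqrt\rho\,T)\big)$ on some bilinear instance with $V_T\le V\le T$. Hence the rate of [1] cannot be extended to the absolute regret, whatever the mirror map or the number of consensus steps.

2) We give an algorithm that matches this bound in $T$, $V$ and $\rho$, without logarithmic factors, for Lipschitz convex-concave losses fixed in advance. Its constant is polynomial in the dimension and the network delay. The main new ingredient is Lemma 3, which turns products of the two partial gradients into a certificate for the squared payoff error.

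3) We identify the role of independence between the two gradient oracles. It is postulated in [1], although the proofs there use only marginal moments. Without any restriction on the dependence, sublinear absolute regret is impossible even for $V_T=0$.

### C. Notations

Vector norms are Euclidean and matrix norms are spectral. Write $Z=X\times Y$, $N=d+m$ and $P_t=\mathrm{diag}(B_t,C_t)$. The Lipschitz constant of $\phi$ is $\mathrm{Lip}(\phi)$. For a probability measure $\mu$ on $Z$, the symbols $\mathbb E_\mu$ and $\mathrm{Var}_\mu$ refer to $z'=(x',y')\sim\mu$. The history through round $t$ is $\mathcal F_t$. The operator $\mathbb E_t$ conditions on $\mathcal F_{t-1}$ and on the algorithm's draws and decisions in round $t$.

## II. Preliminaries

### A. Network Model and Basic Assumptions

In round $t$, agent $i$ commits to $z_{i,t}\in Z$ and receives stochastic partial gradients $\tilde g_{i,t}\in\mathbb R^d$ and $\tilde h_{i,t}\in\mathbb R^m$. The agents then perform $K_t\ge1$ consensus steps over a directed graph $\mathcal G_t$. We allow arbitrary messages in these steps. We also allow common random draws, independent of the past.

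**Assumption 1.** There is a known integer $\tau\ge1$ such that all gradients received in round $t$ can be relayed to all agents before the decisions of round $t+\tau$.

Both connectivity conditions of [1] imply this.

- If the union of the graphs over each period of $Q$ rounds is strongly connected, a message reaches a new agent in every complete period until all have it. So $\tau=nQ$ suffices.
- If every $\mathcal G_t$ is strongly connected, this happens in every step. So $\tau=\max\{1,\lceil (n-1)/\underline K\rceil\}$ suffices, where $\underline K=\min_tK_t$.

**Assumption 2.** The sets $X,Y$ have diameter at most $1$. The matrices $B_t,C_t$ are known and have norm at most $1$. The functions $f_{i,t}$ and saddle points $z_t^*$ are fixed before play. So are a subgradient $g_{i,t}(z)$ of $f_{i,t}$ in $x$ and a supergradient $h_{i,t}(z)$ in $y$, each of norm at most $1$, for every $z\in Z$.

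**Assumption 3.** For some $\rho\in[0,1]$ and all $i,j,t$:

(i) $\mathbb E_t\tilde g_{i,t}=g_{i,t}(z_{i,t})$, $\ \mathbb E_t\tilde h_{i,t}=h_{i,t}(z_{i,t})$, $\ \mathbb E_t\|\tilde g_{i,t}\|^2\le1$ and $\mathbb E_t\|\tilde h_{i,t}\|^2\le1$;

(ii) $\mathbb E_t\big[\|\tilde g_{i,t}\|^2\|\tilde h_{j,t}\|^2\big]\le1$ and $\|\mathrm{Cov}_t(\tilde g_{i,t},\tilde h_{j,t})\|\le\rho$.

The unit constants are a choice of scale. Part (i) is Assumption 2 of [1]. If the $x$-oracle is conditionally independent of the $y$-oracle, then (i) implies (ii) with $\rho=0$.

### B. Probes and Tests

Let $f$ be convex-concave, with sub- and supergradient selections $g,h$ of norm at most $1$ on $Z$, and with a saddle point $z^*$. For a query $z=(x,y)$ and a candidate saddle point $z'=(x',y')$, put
$$
e(z)=f(z)-f(z^*),\qquad a_z(z')=\langle g(z),x-x'\rangle,\qquad b_z(z')=\langle h(z),y'-y\rangle .
$$

**Lemma 1.** Let $a=a_z(z^*)$ and $b=b_z(z^*)$. Then
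$$
-b\le e(z)\le a\qquad\text{and}\qquad e(z)^2\le a+b-ab. \tag{5}
$$

*Proof:* The saddle property and convexity give $e(z)\le f(x,y)-f(x^*,y)\le a$. Symmetrically, $-e(z)\le b$. Hence $a+b\ge0$, and $M=\max\{a,b\}$ satisfies $|e(z)|\le M\le1$. Finally, $M^2=M(a+b)-ab\le a+b-ab$. $\square$

The analysis of [1] bounds the sums of $a$ and of $b$ separately, which controls (2). The second inequality in (5) also involves their product, and this suggests the following definitions.

A map on $Z$ is *unit* if it is $1$-Lipschitz and has norm at most $1$ everywhere. A *probe at $z$* is a function of $z'$ of one of the forms
$$
\langle g(z),q_1(z')\rangle,\qquad \langle h(z),q_2(z')\rangle,\qquad \langle g(z),q_1(z')\rangle\,\langle h(z),q_2(z')\rangle,
$$
where $q_1,q_2$ are unit maps.

A *test* is a finite or countable combination $\varphi=\sum_k\alpha_k\ell_k$ of probes, with $\alpha_k>0$ and $\mathrm{cost}(\varphi):=\sum_k\alpha_k<\infty$. Signs are absorbed into the unit maps. A test is specified by its points, maps and coefficients, without reference to $f$. Its *advantage* against a probability measure $\mu$ on $Z$ is
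$$
\mathrm{Adv}(\varphi)=\varphi(z^*)-\mathbb E_\mu\varphi .
$$

## III. Lower Bound for Arbitrary Algorithms

### A. Instance Design

Take $X=Y=[0,1]$ and $c\in[0,1/2]$. For a sign $\varepsilon$ and $\theta\in\{1/4,3/4\}^2$, give every agent the loss
$$
f^{\varepsilon,\theta}(x,y)=\varepsilon c\,(x-\theta_1)(y-\theta_2). \tag{6}
$$
For either sign, $\theta$ is a saddle point and the value is $0$.

Let $\nu=c(-\theta_2,\,1-\theta_2,\,-\theta_1,\,1-\theta_1)$. In each round the oracle draws a fresh $\omega\in\{-1,1\}^4$ from one of the laws
$$
\text{(I)}\quad \frac1{16}\prod_{k=1}^4(1+\varepsilon\nu_k\omega_k),
\qquad\qquad
\text{(II)}\quad \frac1{16}\Big(1+\varepsilon\sum_{k=1}^4\nu_k\omega_k\Big).
$$
Both are probability laws, since $\sum_k|\nu_k|=2c\le1$. An agent who plays $(x,y)$ receives
$$
\tilde g=(1-y)\omega_1+y\omega_2,\qquad \tilde h=(1-x)\omega_3+x\omega_4 .
$$

**Lemma 2.** Assumption 3 holds with $\rho=0$ under (I), and with $\rho=c^2$ under (II). If $\varepsilon$ is uniformly random, then $\omega$ is uniform under (II). Under (I), its density with respect to the uniform law has second moment at most $\exp(c^4)$.

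*Proof:* Under both laws, $\mathbb E\omega_k=\varepsilon\nu_k$. Thus $\tilde g$ and $\tilde h$ are unbiased, and they are bounded by $1$. Under (I), the pairs $(\omega_1,\omega_2)$ and $(\omega_3,\omega_4)$ are independent. Under (II), $\mathbb E\omega_k\omega_l=0$ for $k\ne l$. Each cross-covariance is then minus the product of two means, so its modulus is at most $c^2$.

Averaging over $\varepsilon$ removes the terms of odd degree. This makes (II) uniform, and gives (I) the density $\sum_{|S|\text{ even}}\prod_{k\in S}\nu_k\omega_k$. By orthogonality, its second moment is
$$
\sum_{|S|\text{ even}}\prod_{k\in S}\nu_k^2\le\cosh(\|\nu\|^2)\le\exp(\|\nu\|^4/2).
$$
Since $\|\nu\|^2=5c^2/4$, this is at most $\exp(c^4)$. $\square$

### B. Main Lower Bound

**Theorem 1.** Let $X,Y$ have diameter $1$, and let $B_t,C_t$ be identities. Fix $0\le V\le T$, $\rho\in[0,1]$, $p\in[1,2]$ and an agent $j$. For any network, any $(K_t)$ and any randomized algorithm, some instance satisfying Assumptions 2 and 3 with $V_T\le V$ has
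$$
\textbf{Reg}_p^j(T)\ \ge\ \frac T8\left(\frac n{70}\max\Big\{\Big(\frac{1+V}{T}\Big)^{1/4},\ \sqrt\rho\Big\}\right)^{p}. \tag{7}
$$

*Proof:* It suffices to treat $X=Y=[0,1]$. For general sets, compose (6) with the orthogonal projections onto diameters of $X$ and $Y$, and take the saddle points on those diameters.

Let $J=\min\{T,\lfloor V\rfloor+1\}$ and $L=\lceil T/J\rceil$. Then $J\ge(1+V)/2$ and $L\le4T/(1+V)$. Divide time into at most $J$ blocks of length at most $L$. Draw an independent uniform $\theta$ for each block and an independent uniform $\varepsilon$ for each round. Every realization has $V_T\le(J-1)/2\le V$.

First use law (I) with $c=L^{-1/4}/3$, and fix a round $t$. Whatever is communicated, $z_{j,t}$ is a function of the algorithm's randomness and the earlier vectors $\omega$. Let $\mathbb P_\theta$ be the law of these variables given the parameter $\theta$ of the current block. Let $\mathbb P_0$ be the same law with the vectors of the current block replaced by independent uniform ones. It does not depend on $\theta$.

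Given $\theta$, the vectors in the current block are independent. Lemma 2 and the Cauchy–Schwarz inequality therefore bound the total variation distance:
$$
\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le\tfrac12\sqrt{\exp(Lc^4)-1}=\tfrac12\sqrt{\exp(1/81)-1}<\tfrac18 .
$$
The four events
$$\mathcal A_\theta=\{|x_{j,t}-\theta_1|\ge1/4,\ |y_{j,t}-\theta_2|\ge1/4\}$$
cover the sample space. Consequently,
$$
\tfrac14\sum_\theta\mathbb P_\theta(\mathcal A_\theta)\ge\tfrac14-\tfrac18=\tfrac18 .
$$
On $\mathcal A_\theta$, the payoff error has modulus at least $nc/16$. Summing over $t$, the regret averaged over instances is at least $(T/8)(nc/16)^p$. Some fixed instance does at least as badly. Since $c\ge((1+V)/T)^{1/4}/(3\sqrt2)$, the first term of (7) follows.

For the second term, use a single block and law (II) with $c=\sqrt\rho/2$. Now $\mathbb P_\theta=\mathbb P_0$, and the same argument applies. $\square$

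**Remark 1.** The loss of rate requires two players. If $Y$ is a single point, the absolute regret equals (2), and the rate $\sqrt{T(1+V_T)}$ is attainable [5], [1]. In (6), the changing sign erases the mean of each gradient. Only second-order statistics reveal $\theta$, and their size is the square of the payoff error.

**Remark 2.** Noise shared between agents is not needed for the exponent $3/4$. Give each agent its own copy of $\omega$ under (I), and replace $c$ by $c/\sqrt n$. The computation in Lemma 2, applied to $4n$ bits, then gives (7) for $\rho=0$ with $\sqrt n$ in place of $n$.

## IV. An Algorithm Attaining the Lower Bound

### A. Algorithm Design

The agents keep a continuous score $S:Z\to\mathbb R$ on candidate saddle points. Let $\xi$ be uniform in the unit ball of $\mathbb R^N$, and define
$$
u_S(\xi)=\max_{z\in Z}\{S(z)+\langle\xi,z\rangle\},\qquad \Phi(S)=\mathbb E\,u_S(\xi).
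$$
The convex function $u_S$ is differentiable almost everywhere. At such points the maximizer is unique and equals $\nabla u_S(\xi)$. Let $\mu[S]$ be the law of this maximizer. For a matrix $P$, define the predicted score
$$
S^P(z)=\max_{z'\in Z}\{S(z')-\|z-Pz'\|\}.
$$
Algorithm 1 also uses the test $\varphi_\mu$ of Lemma 3 below. The eigenbases and minimizers in its construction are selected by a fixed measurable rule.

**Algorithm 1 (Distributed probing with a perturbed leader).** Fix $\eta>0$. In round $t$, every agent performs the following steps.

1. *Prediction.* If $t\le\tau$, set $S_t=0$. Otherwise set
$$S_t=(S_{t-\tau}+\eta\hat\varphi_{t-\tau})^{\Pi_t},\qquad \Pi_t=P_{t-1}\cdots P_{t-\tau}.$$
2. *Test design.* Set $\mu_t=\mu[S_t]$ and form $\varphi_{\mu_t}=\sum_k\alpha_k\ell_k$.
3. *Decision.* Using the common randomness, draw one probe with probability proportional to its coefficient. Play its point $z_t$.
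4. *Communication.* Use the $K_t$ consensus steps to relay all known gradients from the last $\tau$ rounds.

The estimate $\hat\varphi_t$ is $\mathrm{cost}(\varphi_{\mu_t})$ times the drawn probe, with $g(z_t)$ and $h(z_t)$ replaced by
$$
\tilde g_t=\frac1n\sum_i\tilde g_{i,t},\qquad \tilde h_t=\frac1n\sum_i\tilde h_{i,t}.
$$
By Assumption 1, every agent can form $\hat\varphi_t$ by round $t+\tau$. All agents therefore hold the same scores and play the same points.

### B. Main Convergence Results

The analysis rests on two lemmas. Put $W=5\cdot10^8N^2$. We have not optimized the numerical constant.

**Lemma 3.** For every probability measure $\mu$ on $Z$, there is a test $\varphi_\mu$ of cost at most $W$ with the following property. For every $f,g,h,z^*$ as in Section II-B, and every point $z$ probed by $\varphi_\mu$,
$$
\mathrm{Adv}(\varphi_\mu)\ \ge\ \big(f(z)-f(z^*)\big)^2 .
$$

*Proof:* See Appendix B.

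**Lemma 4.** For every continuous $S$, Lipschitz $\phi$ and matrix $P$ with $\|P\|\le1$:

(i) $\Phi(S+\phi)\le\Phi(S)+\mathbb E_{\mu[S]}\phi+3N\,\mathrm{Lip}(\phi)^2$;

(ii) $\Phi(S^P)\le\Phi(S)$.

*Proof:* See Appendix C.

Lemma 3 says that whenever a possible decision has a large error, the true saddle point gains score relative to $\mu$. Lemma 4 limits the total gain of any slowly moving point.

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 satisfies, for every agent $j$,
$$
\textbf{Reg}_2^j(T)\le n^2\Big(\frac{2\tau(1+V_T)}{\eta}+12NW^2\eta T+2\rho WT\Big). \tag{8}
$$

*Proof:* Let $\Psi_t=\Phi(S_t)-S_t(z_t^*)$. Define $\Psi_t^+$ in the same way, with $S_t+\eta\hat\varphi_t$ in place of $S_t$. Since $\mathbb E\xi=0$, both are nonnegative. Since $Z$ has diameter at most $\sqrt2$, we also have $\Psi_t\le\sqrt2$ for $t\le\tau$.

Put $R_t=\hat\varphi_t(z_t^*)-\mathbb E_{\mu_t}\hat\varphi_t$. Lemma 4 and the definition of the predicted score give
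$$
\Psi_t^+\le\Psi_t-\eta R_t+3N\eta^2\,\mathrm{Lip}(\hat\varphi_t)^2
$$
and, for $t>\tau$,
$$
\Psi_t\le\Psi^+_{t-\tau}+\|z_t^*-\Pi_tz^*_{t-\tau}\|
\le\Psi^+_{t-\tau}+\sum_{s=t-\tau}^{t-1}\|z^*_{s+1}-P_sz_s^*\|.
$$
Along one residue class modulo $\tau$, the last sums total at most $2V_T$. Telescoping in each class and adding the classes yields
$$
\sum_{t=1}^TR_t\le\frac{2\tau(1+V_T)}\eta+3N\eta\sum_{t=1}^T\mathrm{Lip}(\hat\varphi_t)^2. \tag{9}
$$

By convexity, the averages $\tilde g_t,\tilde h_t$ satisfy Assumption 3 for the function $f=f_t/n$. Depending on its form, a noisy probe has Lipschitz constant at most $\|\tilde g_t\|$, $\|\tilde h_t\|$ or $2\|\tilde g_t\|\|\tilde h_t\|$. Hence
$$\mathbb E\,\mathrm{Lip}(\hat\varphi_t)^2\le4W^2.$$

The first two forms of probe are estimated without bias. The third has bias at most $\rho$ at every $z'$. Moreover, $f_t$ and its gradient selections do not depend on the drawn probe. Averaging over the draw and applying Lemma 3, we obtain
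$$
\mathbb E[R_t\mid\mathcal F_{t-1}]\ \ge\ \mathrm{Adv}(\varphi_{\mu_t})-2\rho W
\ \ge\ \frac1{n^2}\mathbb E\big[(f_t(z_t)-f_t(z_t^*))^2\mid\mathcal F_{t-1}\big]-2\rho W .
$$
Taking expectations in (9) proves (8). $\square$

**Corollary 1.** Suppose also that $V_T\le V$, and take $\eta=W^{-1}\sqrt{\tau(1+V)/(6NT)}$. Then, for all $p\in[1,2]$,
$$
\textbf{Reg}_p^j(T)\le n^pT\left(10W\sqrt{\frac{N\tau(1+V)}T}+2W\rho\right)^{p/2}. \tag{10}
$$
In particular,
$$\textbf{Reg}_1^j(T)=\mathcal O\big(nN^{5/4}\tau^{1/4}T^{3/4}(1+V)^{1/4}+nN\sqrt\rho\,T\big).$$

*Proof:* Substituting $\eta$ in (8) gives the case $p=2$. Jensen's inequality gives $\textbf{Reg}_p^j\le T(\textbf{Reg}_2^j/T)^{p/2}$. $\square$

**Remark 3.** The algorithm does not need to know $\rho$. If no bound on $V_T$ is known, tuning $\eta$ as for $V=0$ gives squared regret $\mathcal O(\sqrt T(1+V_T)+\rho T)$ for a fixed dimension and network. For $\rho=0$, this is the order that [1] obtains for (2) without knowledge of $V_T$.

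## V. Single and Multiple Consensus Steps

Fix sets of diameter $1$, identity predictive mappings, and a network and schedule $(K_t)$ satisfying Assumption 1. Define
$$
\mathcal R_p=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \max_j\ \textbf{Reg}_p^j(T),
$$
where the instances satisfy Assumptions 2 and 3 and have $V_T\le V$.

**Corollary 2.** There are absolute constants $c_1,c_2>0$ such that, for $0\le V\le T$, $\rho\in[0,1]$ and $p\in[1,2]$,
$$
c_1\ \le\ \frac{\mathcal R_p}{n^p\,T\big(\sqrt{(1+V)/T}+\rho\big)^{p/2}}\ \le\ c_2\,(N^5\tau)^{p/4}.
$$

*Proof:* Combine (7) and (10). $\square$

**Remark 4.** No schedule of consensus steps changes the order in $T$, $V$ or $\rho$. Suppose that the dimension is fixed and every $\mathcal G_t$ is strongly connected. If $\underline K\ge n-1$, then $\tau=1$, and Corollary 2 is also sharp in $n$. With a single step, $\tau\le n$. Thus, when messages are unrestricted, additional steps can reduce the minimax absolute regret by a factor of at most $\mathcal O(n^{1/4})$.

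**Remark 5.** The cross-covariance does not affect the order of the regret while $\rho\le\sqrt{(1+V)/T}$. Above this threshold, the minimax average absolute error is of order $\sqrt\rho$ for a fixed dimension and network, however long the horizon.

## VI. Conclusions

We have determined how far the guarantee of [1] extends when payoff errors may not cancel, for losses fixed in advance and a fixed dimension and network. With independent oracles, the original rate is optimal for the squared errors, while the optimal absolute regret is of order $T^{3/4}(1+V)^{1/4}$. A cross-covariance bound $\rho$ adds a term of order $\sqrt\rho\,T$ to the latter.

The sharp dependence on $N$ and $\tau$ remains open. Algorithm 1 maximizes nonconcave scores, and we do not know whether a polynomial-time method attains the same rate. Predictive mappings that are nonexpansive only in a non-Euclidean norm are not covered by our upper bound.

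## Appendix: Proofs of Lemmas

### A. An Auxiliary Lemma on Weights

Fix $\mu$. A *weight* is a Lipschitz function $\psi:Y\to[1/2,\infty)$ with $\mathbb E_\mu\psi=1$ and $\mathrm{Var}_\mu\psi\le1$. Its *barycenter* is $w(\psi)=\mathbb E_\mu[\psi(y')y']\in Y$.

**Lemma 5.** For every weight $\psi$, there are weights $\chi_0,\chi_1,\dots$ such that
$$
\|w(\chi_k)-w(\psi)\|\le2^{-k},\qquad \sum_{k\ge0}2^{-k}\,\mathrm{Lip}(\chi_k)\le1 .
$$

*Proof:* For $\theta\in\mathbb R^m$, let
$$
\Omega(\theta)=\max_\chi\big\{\langle\theta,w(\chi)-w(\psi)\rangle-\tfrac12\mathrm{Var}_\mu\chi\big\},
$$
where $\chi\ge1/2$ ranges over square-integrable functions of mean $1$. Set
$$\chi^\theta(y)=\max\{1/2,\ \langle\theta,y\rangle-\lambda\},$$
with $\lambda$ chosen by the intermediate value theorem to make the mean $1$.

For each $y$, the number $\chi^\theta(y)$ maximizes $r(\langle\theta,y\rangle-\lambda)-r^2/2$ over $r\ge1/2$. Hence $\chi^\theta$ attains $\Omega(\theta)$, and any other $\chi$ falls short by at least $\frac12\mathbb E_\mu(\chi-\chi^\theta)^2$. Since $Y$ has diameter at most $1$, this shortfall is at least $\frac12\|w(\chi)-w(\chi^\theta)\|^2$. It follows that
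$$
0\le\Omega(\theta+\vartheta)-\Omega(\theta)-\langle\vartheta,w(\chi^\theta)-w(\psi)\rangle\le\tfrac12\|\vartheta\|^2 .
$$
Thus $\Omega$ is differentiable, with $\nabla\Omega(\theta)=w(\chi^\theta)-w(\psi)$. Also $\Omega(0)=0$, and the choice $\chi=\psi$ shows that $\Omega\ge-1/2$.

Let $\theta_k$ minimize the coercive function $\Omega(\theta)+2^{-k}\|\theta\|$, with minimum $H_k\in[-1/2,0]$. Put $\chi_k=\chi^{\theta_k}$. First-order optimality gives
$$\|\nabla\Omega(\theta_k)\|\le2^{-k},\qquad \langle\theta_k,\nabla\Omega(\theta_k)\rangle\le0.$$
The first inequality is the required bound on the barycenter. The second gives $-\frac12\le\Omega(\theta_k)\le-\frac12\mathrm{Var}_\mu\chi_k$, so $\chi_k$ is a weight.

Finally, evaluating the objective for $k+1$ at $\theta_k$ gives $H_{k+1}\le H_k-2^{-k-1}\|\theta_k\|$. Sum over $k$ and use $\mathrm{Lip}(\chi_k)\le\|\theta_k\|$. $\square$

### B. Proof of Lemma 3

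Step 1 certifies the squared error at the mean of $\mu$, up to a variance term. Step 4 recovers that term by probing along the principal axes of $\mu$. Curvature of $f$ creates errors in Step 4, and Steps 2 and 3 supply tests whose advantage pays for them.

Let $\bar z=(\bar x,\bar y)$ be the mean of $\mu$. Write $\bar e=e(\bar z)$, $\bar h=h(\bar z)$, and
$$
\gamma=a_{\bar z}(z^*)+b_{\bar z}(z^*)\ge0,\qquad s=\mathbb E_\mu[a_{\bar z}^2+b_{\bar z}^2],\qquad \beta=|\bar e|+\sqrt s .
$$

**Step 1: Tests at the mean.** Both $a_{\bar z}$ and $b_{\bar z}$ have $\mu$-mean zero. So $\varphi^{\rm gap}=a_{\bar z}+b_{\bar z}$ has cost $2$ and advantage $\gamma$. The test $\varphi^{\rm mean}=\varphi^{\rm gap}-a_{\bar z}b_{\bar z}$ has cost $3$. By Lemma 1,
$$
\mathrm{Adv}(\varphi^{\rm mean})\ge\bar e^2+\mathbb E_\mu[a_{\bar z}b_{\bar z}]\ge\bar e^2-s/2. \tag{11}
$$

**Step 2: Testing curvature.** For $w\in Y$, let
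$$
\kappa(w)=f(\bar z)+\langle\bar h,w-\bar y\rangle-f(\bar x,w).
$$
This function is convex and $2$-Lipschitz, takes values in $[0,2]$, and has subgradient $\bar h-h(\bar x,w)$. Since $f(\bar x,y^*)\ge f(z^*)$, Lemma 1 gives
$$\kappa(y^*)\le\bar e+b_{\bar z}(z^*)\le\gamma.$$
By definition,
$$
e(\bar x,w)=\bar e+\langle\bar h,w-\bar y\rangle-\kappa(w). \tag{12}
$$
Let $w=w(\psi)$ be the barycenter of a weight. Then $|\langle\bar h,w-\bar y\rangle|=|\mathbb E_\mu[(\psi-1)b_{\bar z}]|\le\sqrt s$, and therefore
$$
-\beta-\kappa(w)\le e(\bar x,w)\le\beta. \tag{13}
$$

With $\Lambda=\mathrm{Lip}(\psi)$, define
$$
\varphi^{\rm cur}_\psi(z')=2\psi(y')\,\langle\bar h-h(\bar x,w),\,w-y'\rangle+2(1+\Lambda)\varphi^{\rm gap}(z').
$$
Its $\mu$-mean is zero, by the definition of the barycenter. At $y'=y^*$, the inner product is at least $\kappa(w)-\kappa(y^*)\ge\kappa(w)-\gamma$. On $Y$ we have $1/2\le\psi\le1+\Lambda$. Also, $\psi(y')(w-y')$ is $2(1+\Lambda)$ times a unit map. These facts give
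$$
\mathrm{Adv}(\varphi^{\rm cur}_\psi)\ge\kappa(w(\psi)),\qquad \mathrm{cost}(\varphi^{\rm cur}_\psi)\le12(1+\mathrm{Lip}(\psi)). \tag{14}
$$

**Step 3: Testing squared curvature at constant cost.** Given a weight $\psi$, take the weights $\chi_k$ of Lemma 5 and put
$$
\varphi^{\rm sq}_\psi=20\sum_{k\ge0}2^{-k}\varphi^{\rm cur}_{\chi_k}.
$$
Write $\kappa_*=\kappa(w(\psi))$, $\kappa_k=\kappa(w(\chi_k))$ and $\Sigma=\sum_k2^{-k}\kappa_k$. By (14) and Lemma 5, the cost is at most $720$ and the advantage is at least $20\Sigma$. Moreover, $|\kappa_k-\kappa_*|\le2^{1-k}$.

If $\kappa_*>0$, choose $k$ with $\kappa_*/8<2^{-k}\le\kappa_*/4$. Then $\kappa_k\ge\kappa_*/2$, so $\kappa_*^2\le16\Sigma$. The last inequality is trivial if $\kappa_*=0$.

For every $k$, we have $\kappa_k^2\le\kappa_*\kappa_k+2^{1-k}\kappa_k$. Using $2\kappa_*\kappa_k\le\kappa_*^2+\kappa_k^2$, we get $\kappa_k^2\le\kappa_*^2+4\Sigma\le20\Sigma$. Thus
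$$
\mathrm{Adv}(\varphi^{\rm sq}_\psi)\ge\max\big\{\kappa_*^2,\ \sup_k\kappa_k^2\big\}. \tag{15}
$$

**Step 4: Testing a principal axis.** Let $v$ be a unit eigenvector of the covariance of $y'$ under $\mu$, with eigenvalue $\sigma^2\in(0,1]$. Put $\zeta(y')=\langle v,y'-\bar y\rangle/\sigma$, and define
$$
\psi_\lambda=1+\tfrac14\Big(|\zeta|-\mathbb E_\mu|\zeta|+\tfrac\lambda3\zeta\Big)\quad(|\lambda|\le3),\qquad \psi_\circ=1-\sigma(\psi_0-1).
$$
All these functions have mean $1$, variance at most $1/4$, and values at least $3/4$. So they are weights, with $\mathrm{Lip}(\psi_\lambda)\le1/(2\sigma)$ and $\mathrm{Lip}(\psi_\circ)\le1/4$.

Let $\Delta=\sigma v/6$. Since $\mathbb E_\mu[\zeta y']=\sigma v$, their barycenters satisfy
$$
w_\lambda=w_0+\tfrac\lambda2\Delta,\qquad w_\circ-\bar y=-\sigma(w_0-\bar y). \tag{16}
$$
For $\lambda\in\{1,-1,\circ\}$, write
$$z_\lambda=(\bar x,w_\lambda),\qquad e_\lambda=e(z_\lambda),\qquad D_\lambda=a_{z_\lambda}(z^*)-e_\lambda\ge0.$$
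The $x$-component of $z_\lambda$ is $\bar x$, so $\mathbb E_\mu a_{z_\lambda}=0$. Hence $\mathrm{Adv}(a_{z_\lambda})=e_\lambda+D_\lambda$.

First consider
$$
\varphi^{\rm bal}=\frac\sigma2\sum_{\lambda=\pm1}\big(a_{z_\lambda}+\varphi^{\rm cur}_{\psi_\lambda}\big)+\big(a_{z_\circ}+\varphi^{\rm cur}_{\psi_\circ}\big)+(1+\sigma)b_{\bar z}.
$$
By (12) and (14), the bracket with index $\lambda$ has advantage at least $D_\lambda+\bar e+\langle\bar h,w_\lambda-\bar y\rangle$. In the weighted sum, the inner products cancel by (16). Since $\bar e+b_{\bar z}(z^*)\ge0$,
$$
\mathrm{Adv}(\varphi^{\rm bal})\ge\tfrac\sigma2(D_1+D_{-1}). \tag{17}
$$

Next let $r_{\pm1}=\langle h(z_{\pm1}),\Delta\rangle$, and set
$$
\varphi^{\rm axis}=r_1a_{z_1}-r_{-1}a_{z_{-1}}+\varphi^{\rm bal}.
$$
The first two terms are product probes with coefficient $\sigma/6$. By (14),
$$
\mathrm{cost}(\varphi^{\rm axis})\le\tfrac\sigma3+\sigma\Big(13+\tfrac6\sigma\Big)+16+(1+\sigma)\le38 .
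$$
Since $|r_{\pm1}|\le\sigma/6$, inequality (17) absorbs the terms containing $D_{\pm1}$. Thus $\mathrm{Adv}(\varphi^{\rm axis})\ge r_1e_1-r_{-1}e_{-1}$.

Let $\delta=e_1-e_{-1}$. Concavity gives $r_1\le\delta\le r_{-1}$, and (13) gives $e_{\pm1}\le\beta$. Therefore
$$
r_1e_1-r_{-1}e_{-1}=\delta^2-(\delta-r_1)e_1-(r_{-1}-\delta)e_{-1}\ \ge\ \delta^2-(r_{-1}-r_1)\beta .
$$
We have $w_{\pm3}=w_{\pm1}\pm\Delta$. The subgradient inequality for the nonnegative function $\kappa$ then gives
$$
\langle\bar h,\Delta\rangle-\kappa(w_3)\le r_1,\qquad r_{-1}\le\langle\bar h,\Delta\rangle+\kappa(w_{-3}).
$$
Put $\bar\kappa=\kappa(w_3)+\kappa(w_{-3})$. Then $r_{-1}-r_1\le\bar\kappa$ and $|\delta-\langle\bar h,\Delta\rangle|\le\bar\kappa$. The latter implies $\delta^2\ge\frac12\langle\bar h,\Delta\rangle^2-\bar\kappa^2$. We conclude that
$$
\mathrm{Adv}(\varphi^{\rm axis})\ge\frac{\sigma^2\langle\bar h,v\rangle^2}{72}-\bar\kappa^2-\beta\bar\kappa. \tag{18}
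$$

To pay for the last two terms, define
$$
\varphi^{\rm pay}=\varphi^{\rm sq}_{\psi_3}+\varphi^{\rm sq}_{\psi_{-3}}+\varphi^{\rm sq}_{\psi_\circ},
$$
which has cost at most $2160$. By (15),
$$
\mathrm{Adv}(\varphi^{\rm pay})\ge\bar\kappa^2/2\qquad\text{and}\qquad \mathrm{Adv}(\varphi^{\rm pay})\ge\kappa(w)^2 \tag{19}
$$
for every point $(\bar x,w)$ probed by $\varphi^{\rm axis}$ or $\varphi^{\rm pay}$. For $w=w_{\pm1}$, this uses convexity of $\kappa$ on the segment $[w_{-3},w_3]$. Every such $w$ is the barycenter of a weight.

**Step 5: Combining the tests.** Perform Step 4 for each vector with positive eigenvalue in an orthonormal eigenbasis. Then repeat Steps 2–4 for $-f$ with the players exchanged. This exchanges $a$ and $b$, changes the sign of $e$, and leaves $\gamma$, $s$ and $\beta$ unchanged.

Index the resulting axes by $l$. There are at most $N$ of them, and the leading terms in (18) sum to $s/72$. Let $\Xi=\sum_l\mathrm{Adv}(\varphi_l^{\rm pay})$. By (19) and the Cauchy–Schwarz inequality,
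$$\sum_l\bar\kappa_l^2\le2\Xi,\qquad \sum_l\bar\kappa_l\le\sqrt{2N\Xi}.$$
Define
$$
\varphi_\mu=8\Big(\varphi^{\rm mean}+108\sum_l\varphi_l^{\rm axis}+24000N\sum_l\varphi_l^{\rm pay}\Big).
$$
Its points, maps and coefficients depend only on $\mu$. Its cost is at most
$$8(3+108\cdot38N+24000\cdot2160N^2)\le W.$$
By (11) and (18),
$$
\tfrac18\mathrm{Adv}(\varphi_\mu)\ \ge\ \bar e^2+s-216\,\Xi-108\beta\sqrt{2N\Xi}+24000N\,\Xi\ \ge\ \tfrac14\beta^2+\Xi .
$$
The last step uses $\bar e^2+s\ge\beta^2/2$ and $108\beta\sqrt{2N\Xi}\le\beta^2/4+23328N\Xi$.

By (13) and (19), every probed point $z$ satisfies $e(z)^2\le2\beta^2+2\Xi\le\mathrm{Adv}(\varphi_\mu)$. $\square$

### C. Proof of Lemma 4

Write $u=u_S$.

(i) Let $\Lambda=\mathrm{Lip}(\phi)$. The case $\Lambda=0$ is immediate, so assume $\Lambda>0$. Fix a point $\xi$ where $u$ is differentiable, and put $z_\xi=\nabla u(\xi)$. The function
$$\mathcal B(v)=u(\xi+v)-u(\xi)-\langle v,z_\xi\rangle$$
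is convex and nonnegative. Since $\phi(z)\le\phi(z_\xi)+\max_{\|v\|=\Lambda}\langle v,z-z_\xi\rangle$,
$$
u_{S+\phi}(\xi)\le u(\xi)+\phi(z_\xi)+\max_{\|v\|=\Lambda}\mathcal B(v). \tag{20}
$$

Let $G$ be a standard Gaussian vector, $r_0=\pi\Lambda^2/2$, and $u_r(\xi)=\mathbb E_G\,u(\xi+\sqrt r\,G)$. Each $v$ of norm $\Lambda$ is the conditional mean of $\sqrt{r_0}\,G$ given $\langle G,v\rangle>0$, an event of probability $1/2$. Jensen's inequality and $\mathcal B\ge0$ give
$$
\mathcal B(v)\le2\,\mathbb E_G\mathcal B(\sqrt{r_0}\,G)=2\big(u_{r_0}(\xi)-u(\xi)\big).
$$
For $r>0$, the function $u_r$ is smooth and its gradient lies in $Z$. Let $\omega$ be uniform on the unit sphere, and fix $z_0\in Z$. The heat equation and the divergence theorem give
$$
\frac{d}{dr}\mathbb E_\xi u_r(\xi)=\frac12\mathbb E_\xi\,\mathrm{div}\nabla u_r(\xi)=\frac N2\,\mathbb E_\omega\langle\omega,\nabla u_r(\omega)-z_0\rangle\le\frac{N}{\sqrt2}.
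$$
Thus the last term of (20) has expectation at most $\sqrt2Nr_0\le3N\Lambda^2$. Averaging (20) over $\xi$ proves (i).

(ii) Since $\|\xi\|\le1$, we have $\langle\xi,z\rangle-\|z-Pz'\|\le\langle P^\top\xi,z'\rangle$. Hence $u_{S^P}(\xi)\le u(P^\top\xi)$. By the singular value decomposition, $P^\top$ is a convex combination of orthogonal matrices. Convexity of $u$ and orthogonal invariance of $\xi$ give $\mathbb E\,u(P^\top\xi)\le\mathbb E\,u(\xi)$. $\square$
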